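# Convergence of an Adaptive Algorithm to the log-optimal Portfolio and the Exact Range of its Power Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Ye proposed a stochastic gradient algorithm for the log-optimal portfolio problem. They proved that it converges to some equilibrium when the price relatives are bounded above and away from zero, and left open whether the limit is optimal. We prove that it is, for initial vectors without zero coordinates, and we determine how far this extends to unbounded markets. Consider the i.i.d. markets with a unique log-optimal portfolio in which the ratio of the largest to the smallest nonzero price relative has a finite moment of order $p>0$. For learning rates $c(t+t_0)^{-\gamma}<1$ with $0<\gamma\le1$, the algorithm converges almost surely to the optimum in all these markets, from all such initial vectors, if and only if $\gamma\ge 1/(2p)$, or $1/4\le\gamma<1$, or $\gamma=1$ and $c\le1$.

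**Keywords:** log-optimal portfolio, stochastic approximation, learning rate, heavy tails.

**AMS Subject Classification:** 62L20, 91G10, 60F15.

## §1. Introduction

This paper determines when the adaptive algorithm of Huang and Ye [5] finds the log-optimal portfolio.

A market of $m$ stocks is described by i.i.d. copies $X(0),X(1),\dots$ of a nonzero random vector $X=(X_1,\dots,X_m)^T$ of nonnegative price relatives. A portfolio is a vector $b\ge0$ with $\sum_i b_i=1$. A portfolio $b^*$ is log-optimal if it maximizes
$$W(b)=\mathsf E\log(b^TX).\tag{1}$$
Rebalancing to $b^*$ every day gives the best asymptotic growth rate of wealth [4].

To compute $b^*$ on line, Huang and Ye put $b_i=w_i^2$ and moved $w$ along a stochastic gradient derived on the unit sphere, with learning rates $\eta_t$. They called this Algorithm P. Their main result [5, Theorem 2] assumes that all $X_i$ lie in a fixed interval $[A,B]\subset(0,\infty)$, that distinct portfolios have distinct gains, that $\sum\eta_t=\infty$, and that some power of $\eta_t$ is summable. It gives almost sure convergence to an equilibrium. Every vertex of the simplex is an equilibrium, however, and the optimality of the limit is left open in [5, Remark 1].

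The same substitution was later studied for deterministic objectives by Li, McKenzie and Yin [9]. A closely related update acts on $b$ instead of $w$. It is known as predictive recursion or Soft-Bayes. Martin [10] treats its almost sure convergence for square summable rates, and Orseau, Lattimore and Legg [12] bound its regret for arbitrary data. Another method for unbounded data is given in [14]. These methods stay in the simplex. Algorithm P does not, and one observation can send a small coordinate $w_i$ to about $\eta_t/w_i$. For general stochastic approximation, Nguyen et al. [11] relate the admissible rates to a noise moment of order greater than one, under a drift condition. Here we allow arbitrarily low moments, and the mean field has nonoptimal equilibria. A classification of power rates in the spirit of ours was obtained for the two-armed bandit algorithm in [8].

Let $\rho$ be the ratio of the largest to the smallest nonzero coordinate of $X$. Suppose that $b^*$ is unique and that the initial vector has no zero coordinate. We first prove convergence to $b^*$ for general rates under a tail condition on $\rho$. This contains the theorem of [5] and answers its question. Secondly, for $\eta_t=c(t+t_0)^{-\gamma}<1$ and $0<\gamma\le1$, we show that convergence holds in all such markets with $\mathsf E\rho^p<\infty$ exactly when
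$$\gamma\ge\frac1{2p},\qquad\text{or}\qquad \frac14\le\gamma<1,\qquad\text{or}\qquad \gamma=1\ \text{ and }\ c\le1.\tag{2}$$
In the first range, large observations are too rare to do harm. In the second they may occur infinitely often, and yet the range does not depend on $p$. The key point is that a stock whose gain relative to $b^*$ has infinite variance is driven to zero weight by its own fluctuations. Attraction of this kind was studied in a diffusion model of stochastic gradient descent in [2].

Section 2 recalls the algorithm and gives some pathwise bounds. Section 3 proves convergence. Section 4 turns to particular markets, two of which show that (2) is necessary.

## §2. Algorithm descriptions

The algorithm is unchanged when $X(t)$ is multiplied by a positive number. We therefore normalize $\max_iX_i=1$ in Sections 2 and 3. This changes (1) only by a constant when $\log\max_iX_i$ is integrable, and it gives (1) a meaning in every market. Put
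$$\rho(x)=\frac{\max_i x_i}{\min\{x_i:x_i>0\}},\qquad \rho=\rho(X).$$

**Algorithm P** ([5], without its halting rule):

**Step 0** Choose a nonrandom $w(0)\in\mathbb R^m$ with no zero coordinate, and set $t=0$.

**Step 1** With $b_i(t)=w_i(t)^2$, compute for every $i$
$$g_i(t)=\frac{X_i(t)}{b(t)^TX(t)},\qquad J_i(t)=\eta_tw_i(t)g_i(t),\qquad w_i(t+1)=(1-\eta_t)w_i(t)+J_i(t).\tag{3}$$

**Step 2** Increase $t$ by one and return to Step 1.

A zero coordinate would remain zero, so the restriction in Step 0 is needed. Throughout the paper the rates are nonrandom and satisfy
$$0<\eta_t<1,\qquad \sum_t\eta_t=\infty,\qquad \sum_te^{-\varepsilon/\eta_t}<\infty\quad\text{for all }\varepsilon>0.\tag{4}$$
In particular $\eta_t\to0$. The main examples are the power rates
$$\eta_t=c(t+t_0)^{-\gamma},\qquad c,t_0>0,\quad 0<\gamma\le1,\quad \eta_0<1.\tag{5}$$
The recursion preserves signs, so we take $w_i(0)>0$.

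Write
$$s(t)=\sum_ib_i(t)=\|w(t)\|^2,\qquad \tau_n=\sum_{t<n}\eta_t,\qquad \pi_n=\prod_{t<n}(1-\eta_t).$$
The symbols $\mathsf E_t$ and $\mathsf P_t$ denote conditioning on $X(0),\dots,X(t-1)$. In one-step formulas we omit $t$, mark values at time $t+1$ by a prime, and write $\Delta f=f'-f$. Thus
$$b_i'=(1-\eta)^2b_i+2\eta(1-\eta)b_ig_i+J_i^2,\qquad \sum_ib_ig_i=1.\tag{6}$$
The positive constants $C$ and $c_1$ may change from line to line.

**Lemma 1** For every $i$ and every sequence of observations:

(i) $w_i(t)\ge w_i(r)\pi_t/\pi_r$ for $r\le t$.

(ii) $J_i\le\eta/w_i$ and $J_i\le\eta\sqrt{g_i}$.

(iii) $w_i(t)\le1+\max\{w_i(0)\pi_t,\ \max_{r<t}J_i(r)\pi_t/\pi_{r+1}\}$.

(iv) We have
$$\sum_{t<n}\log\Big(1+\frac{\eta_tg_i(t)}{1-\eta_t}\Big)=\log\frac{w_i(n)}{w_i(0)\pi_n},$$
and this is at most $3\tau_n$ for all $n$ beyond a nonrandom index.

**Proof** Part (i) and the identity in (iv) follow from (3). Part (ii) follows from $b_ig_i\le1$.

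If $w_i\ge1$, then $J_i\le\eta$, so $w_i'-1\le(1-\eta)(w_i-1)$. If $w_i<1$, then $w_i'-1\le J_i$. Induction gives (iii).

Parts (i)–(iii) give $w_i(n)\le C/\pi_n$. Since $-\log\pi_n\sim\tau_n$, the bound in (iv) follows. □

The telescoping in (iv) is also used in the regret analysis of [12].

## §3. Convergence analysis of Algorithm P

We follow the classical plan of Kushner and Clark [6]: the iterates come near $b^*$ infinitely often, and they are eventually captured there. The first part of the next lemma is a standard consequence of (4); compare [1].

**Lemma 2** (i) Let $\zeta_t$ be a function of $X(0),\dots,X(t)$ with $|\zeta_t|\le4$ and $\mathsf E_t\zeta_t=0$, and let $\kappa>0$. There are numbers $\varepsilon_n\to0$, depending only on $\kappa$ and the rates, such that with $\mathsf P_n$-probability at least $1-\varepsilon_n$,
$$\Big|\sum_{t\in I}\eta_t\zeta_t\Big|\le\kappa\Big(1+\sum_{t\in I}\eta_t\Big)\quad\text{for all finite intervals }I\subset[n,\infty).\tag{7}$$

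(ii) Given $q,\varepsilon>0$, there is $a>0$, depending only on $q$, $\varepsilon$, $w(0)$ and the rates, with the following property. If $\mathsf P(\operatorname{supp}X=A)\ge q$, then $\inf_t\sum_{i\in A}b_i(t)\ge a$ with probability at least $1-\varepsilon$.

**Proof** (i) Cut $[n,\infty)$ into consecutive blocks whose rate sums lie in $[1,2]$. Let $\bar\eta$ be the largest rate in a block. By the maximal Azuma–Hoeffding inequality, the probability that some initial partial sum of $\eta_t\zeta_t$ in the block exceeds $\kappa/4$ in modulus is at most $2\exp(-\kappa^2/(1024\bar\eta))$. By (4), the sum of these bounds tends to zero as $n\to\infty$. An interval $I$ consists of at most two partial blocks and at most $\sum_I\eta_t$ whole blocks. This gives (7).

(ii) Put $s_A=\sum_{i\in A}b_i$. When $\eta\le1/2$, (6) gives
$$s_A'\ge e^{-4\eta}s_A+\eta\,\mathbf 1\{\operatorname{supp}X(t)=A\}.$$
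Apply (i) to the centered indicators with $\kappa=q/4$. Take $n$ so large that $\varepsilon_n\le\varepsilon$ and $\eta_t\le1/2$ for $t\ge n$. On (7), the last terms of the displayed inequality add up to at least $q/2$ over any interval in $[n,\infty)$ with rate sum in $[1,2]$. Hence $s_A(t)\ge e^{-8}q/2$ once $\tau_t\ge\tau_n+1$. Lemma 1(i) covers the earlier times. □

There are only finitely many supports. Thus Lemma 2(ii) and Lemma 1(ii) give an almost surely finite random variable $C_0$ such that
$$J_i(t)\le C_0\,\eta_t\sqrt{\rho(X(t))}\qquad\text{for all }i,t.\tag{8}$$

The following assumption takes the place of the boundedness assumption of [5].

**B1($p$):** $\mathsf E\rho^p<\infty$.

In place of a uniform bound on $\|w(t)\|$ we use a bound that holds most of the time. For $K\ge1$, define the event
$$E_K=\Big\{\liminf_{n\to\infty}\frac1{\tau_n}\sum_{t<n}\eta_t\mathbf 1\{s(t)>K\}=0\Big\}.$$

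**Theorem 1** Suppose that the rates have the form (5) with $\gamma<1$, and that B1($p$) holds for some $p>0$. Then $\mathsf P(E_{4m})=1$.

**Proof** We choose horizons at which each kind of observation is either rare or frequent. Let
$$\nu=\big(1+\lceil8/(p\gamma)\rceil\big)^m,\qquad T=2^{\nu k},\qquad \Omega=T^{\gamma/(4\nu)},\qquad k=1,2,\dots.$$
Partition the normalized vectors with $\rho(x)\le T^{2/p}$ into at most $\nu$ cells. We require that vectors in one cell have the same support, and that their corresponding nonzero coordinates differ by a factor of at most $T^{\gamma/4}$.

For the $\nu+1$ integers $n=2^{k(\nu+j)}$, $0\le j\le\nu$, the intervals $(n^{-\gamma}\Omega^{-2},n^{-\gamma}\Omega^2)$ are disjoint. So for one of them, a nonrandom $n=n(k)\in[T,T^2]$, every cell is of one of two kinds:

- *rare*, with probability at most $n^{-\gamma}\Omega^{-2}$;
- *frequent*, with probability at least $n^{-\gamma}\Omega^2$.

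Call a day $t<n$ *active* if $\mathsf P_t(\eta_tg_i(t)\ge1)\ge n^{-\gamma}\Omega^2$ for some $i$. Taking expectations in Lemma 1(iv) gives $\sum_{t<n}\mathsf P(\eta_tg_i(t)\ge1)\le Cn^{1-\gamma}$. Hence the expected number of active days is at most $Cn\Omega^{-2}$.

Since $\sum_k\Omega^{-1}<\infty$, Markov's inequality and the Borel–Cantelli lemma show that almost surely, for all large $k$, at most $n/\Omega$ days are active and at most $n^{1-\gamma}/\Omega$ observations before time $n$ fall in rare cells. By B1($p$), also $\max_{t<n}\rho(X(t))\le n^{1/p}$ for large $k$, so each of these $n$ observations lies in a cell. We work on this event, with $k$ large.

Put $u=\lceil n^\gamma/\log n\rceil$ and $v=\lceil n^\gamma\log^2n\rceil$. Both are $o(n/\log n)$. Suppose that $n/\log n\le t<n$ and $s(t)>4m$. Then some $w_i(t)$ exceeds $2$, and Lemma 1(iii) gives $r<t$ with $J_i(r)\pi_t/\pi_{r+1}>1$. Now
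$$J_i(r)\le C_0n^{1/(2p)},\qquad \pi_t/\pi_{r+1}\le e^{-\eta_n(t-r-1)}.$$
Therefore $t-r\le v$. Moreover $J_i(r)>1$, so $g_i(r)>\eta_r^{-2}$.

The days $r$ with $X(r)$ in a rare cell account for at most $vn^{1-\gamma}/\Omega$ such days $t$.

Suppose instead that $X(r)$ is in a frequent cell, and let $r-u<r'\le r$. The rate sum over this interval is $O((\log n)^{\gamma-1})$, so $b(r')\le2b(r)$ coordinatewise by Lemma 1(i). For every $x$ in the cell of $X(r)$,
$$\frac{\eta_{r'}x_i}{b(r')^Tx}\ge\frac{\eta_rg_i(r)}{2T^{\gamma/2}}\ge\frac1{2\eta_rn^{\gamma/2}}\ge1.$$
Thus all $u$ days $r'$ are active. A maximal family of these days $r$ with mutual distances at least $u$ therefore has at most $n/(u\Omega)$ members. Every other such $r$ is within $u$ of a member. So the frequent cells account for at most $(v+2u)n/(u\Omega)$ days $t$.

Altogether $s(t)>4m$ on $O(n\log^3n/\Omega)$ days of $[n/\log n,n)$. Their rate sum is $O(n^{1-\gamma}\log^4n/\Omega)=o(\tau_n)$, because $\Omega\ge n^{\gamma/(8\nu)}$. The days before $n/\log n$ also have rate sum $o(\tau_n)$. □

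We turn to the optimal portfolio. Our second assumption follows from the assumptions of [5], by Lemma 3 of that paper.

**B2:** The log-optimal portfolio $b^*$ is unique.

We use the Kuhn–Tucker characterization [4, Chapter 15]. A portfolio $b^*$ is log-optimal if and only if $b^{*T}X>0$ a.s. and $\mathsf E[X_j/b^{*T}X]\le1$ for all $j$, with equality when $b_j^*>0$. Set
$$S=\{i:b_i^*>0\},\qquad Y=X/b^{*T}X,\qquad \mu_j=1-\mathsf EY_j\ge0.$$
For $i\in S$ we have $\mu_i=0$ and $Y_i\le1/b_i^*$. For any vector $b\ge0$, define
$$\psi(b)=\sum_ib_i-2+\mathsf E\frac1{b^TY}.$$

**Lemma 3** Assume B2.

(i) $\psi(b)>0$ for every $b\ge0$ other than $b^*$.

(ii) If $v\ne0$ and $v_j\ge0$ for $j\notin S$, then $\mathsf E(v^TY)^2+\mu^Tv>0$.

**Proof** We have $\psi(b)=\mu^Tb+\mathsf E[(b^TY-1)^2/b^TY]$. If this vanishes, then $b^TY=1$ a.s. and $\sum b_i=\mathsf E\,b^TY+\mu^Tb=1$. So $b$ is a log-optimal portfolio.

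If the expression in (ii) vanishes, then $v^TY=0$ a.s. and, in the same way, $\sum v_i=0$. Then $b^*+\varepsilon v$ is a second log-optimal portfolio for small $\varepsilon>0$. □

The next two proofs use truncated forms of the relative entropy from $b^*$. This is a familiar Lyapunov function for multiplicative portfolio updates; see, for example, [3] and [12].

**Lemma 4** Assume B2. For each $K\ge1$, almost surely on $E_K$, $b^*$ is a limit point of $\{b(t)\}$.

**Proof** Let
$$\psi_M(b)=\sum_ib_i-2+\sum_ib_i^*\,\mathsf E\min\{X_i/b^TX,M\},$$
where the quotient is zero if $X_i=0$. These functions are continuous on $[0,\infty)^m$ and increase to $\psi$ as $M\to\infty$. In particular, $\psi$ is lower semicontinuous. Fix an open neighborhood $N$ of $b^*$. By Lemma 3(i) and compactness, there are $M$ and $a>0$ with $\psi_M\ge a$ on $\{b\ge0:\sum b_i\le K\}\setminus N$.

Consider $\Phi=\min\{s,K\}-\sum_{i\in S}b_i^*\log b_i$. We always have
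$$-\Delta\log b_i=-2\log(1+\eta(g_i-1))\le2\eta(1-\min\{g_i,M\})+C\eta^2.$$
If $s>K$, then $\min\{s,K\}$ cannot increase. If $s\le K$, (6) gives
$$\Delta\min\{s,K\}\le2\eta(1-s)+K\eta^2+\sum_i\min\{J_i^2,K\}.$$
By Lemma 1(ii) and the concavity of the logarithm,
$$\min\{J_i^2,K\}\le\min\{\eta^2g_i,K\}\le\frac{K\log(1+\eta g_i)}{\log(1+K/\eta)}.$$
The denominator tends to infinity, so by Lemma 1(iv) these terms sum to $o(\tau_n)$ over $t<n$. Also $\sum_{t<n}\eta_t^2=o(\tau_n)$.

For bounded martingale differences $\zeta_t$ we have $\sum_{t<n}\eta_t\zeta_t=o(\tau_n)$ a.s. This follows from $\sum\eta_t^2/\tau_{t+1}^2<\infty$ and Kronecker's lemma. Consequently, almost surely,
$$\Phi(n)\le-2\sum_{t<n}\eta_t\psi_M(b(t))\mathbf 1\{s(t)\le K\}+2\sum_{t<n}\eta_t\mathbf 1\{s(t)>K\}+o(\tau_n).$$

On $E_K$, take $n\to\infty$ along a sequence realizing the lower limit. Let $n'$ be the last time up to $n$ with $s(n')\le K$. Then $\tau_{n'}\sim\tau_n$. If $b(t)$ eventually avoided $N$, we would get $\Phi(n')\le-(2a+o(1))\tau_n$. But $\Phi(n')\ge-\log K$. So $N$ is visited infinitely often. Let $N$ run through a countable neighborhood base. □

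For the local analysis, fix a bounded neighborhood $N_0$ of $b^*$ in which $b_i\ge b_i^*/2$ for $i\in S$. In $N_0$ we have $b^TY\ge1/2$ and $g_j\le2Y_j$, so $g_i$ is bounded for $i\in S$. For $i\in S$, put
$$d_i=b_i-b_i^*,\qquad \ell_i=\tfrac12\log(b_i/b_i^*),\qquad Q=\sum_{i\in S}(d_i-2b_i^*\ell_i)\ge0.$$
For $b\in N_0$, Taylor's formula gives, with nonrandom constants,
$$\Delta\ell_i=\eta(g_i-1)+O(\eta^2),\qquad \Delta Q=2\eta\sum_{i\in S}d_i(g_i-1)+O(\eta^2).\tag{9}$$

Given a neighborhood $N\subset N_0$ of $b^*$, let $\sigma_n=\inf\{t\ge n:b(t)\notin N\}$. Call an index $j\notin S$ *stable* if there is an $N$ such that, for every $\varepsilon>0$,
$$\mathsf P_n\big(J_j(t)>\varepsilon\text{ for some }n\le t<\sigma_n\big)\tag{10}$$
is bounded by a nonrandom sequence tending to zero. Shrinking $N$ preserves this property.

**Lemma 5** Assume B2, and suppose that every $j\notin S$ is stable. Then $b(t)\to b^*$ almost surely on the event that $b^*$ is a limit point of $\{b(t)\}$.

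**Proof** Take one $N$ for all $j\notin S$, and let $L=Q+\sum_{j\notin S}b_j$. The sets $\{L\le\delta\}$ form a base of compact neighborhoods of $b^*$. Fix $\delta$ with $\{L\le4\delta\}\subset N$. Choose $\kappa\in(0,\delta]$ such that $\psi\ge\kappa$ on $\{\delta\le L\le4\delta\}$. Put
$$\beta=\frac{\kappa}{4m},\qquad \tilde L=Q+\sum_{j\notin S}\max\{b_j,\beta\}.$$
Then $L\le\tilde L\le L+\delta$.

Suppose that $b\in N$, that $\eta\le1/2$, and that $J_j\le\sqrt\beta/2$ for all $j\notin S$. Then
$$\Delta\max\{b_j,\beta\}\le2\eta\big(b_j(g_j-1)+\beta\big)+C\eta^2,\tag{11}$$
where $C$ depends on $\beta$. Indeed, if $b_j\le\beta/4$, then $b_j'\le\beta$, so the left side is zero and the right side is positive. If $b_j>\beta/4$, then $g_j\le4/\beta$, so $\Delta b_j=2\eta b_j(g_j-1)+O(\eta^2)$. Together with $\beta\le\max\{b_j,\beta\}+2\eta(\beta-b_j)$, this gives (11).

Add (9) and (11), and use
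$$\sum_{i\in S}d_i(g_i-1)+\sum_{j\notin S}b_j(g_j-1)=2-s-\frac1{b^TY}.$$
For large $t$ we obtain
$$\Delta\tilde L\le\eta\,(-2\psi(b)+\kappa+\zeta),\qquad \zeta=2\Big(\mathsf E_t\frac1{b^TY}-\frac1{b^TY}\Big).\tag{12}$$
Set $\zeta=0$ when $b\notin N$. Then $|\zeta|\le4$ always.

Let $n$ be large and $L(b(n))\le\delta$. By stability and Lemma 2(i), with $\mathsf P_n$-probability at least $1/2$, both (7) holds and $J_j(t)\le\sqrt\beta/2$ for all $j\notin S$ and $n\le t<\sigma_n$.

On this event $\tilde L$ never exceeds $4\delta$ after time $n$. Otherwise, let $t$ be the first time it does, and let $r\in[n,t)$ be the last earlier time with $\tilde L\le2\delta$. Strictly between $r$ and $t$ we have $\delta\le L\le4\delta$, and hence $\psi\ge\kappa$. So (12) and (7) give
$$\tilde L(t)\le2\delta+(\kappa+4)\eta_r+\sum_{r<u<t}\eta_u(\zeta_u-\kappa)\le3\delta+(\kappa+4)\eta_r<4\delta,$$
a contradiction.

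If $b^*$ is a limit point, it follows that $\mathsf P_n(\limsup_t L(b(t))\le4\delta)\ge1/2$ for infinitely many $n$. By Lévy's zero-one law these conditional probabilities converge to the indicator of the event. Let $\delta\downarrow0$ along a sequence. □

The next lemma is the reason why the exponent $1/4$ in (2) does not depend on $p$. Its proof uses correction terms of the kind familiar from perturbed Lyapunov functions [7].

**Lemma 6** Assume B2, and let the rates have the form (5) with $\gamma\le1/2$. Then every $j$ with $\mathsf EY_j^2=\infty$ is stable.

**Proof** Let $H$ be the set of these indices, and let $G$ be the set of the remaining indices outside $S$. Put
$$r=\sum_{j\in G}b_j,\qquad h=\sum_{j\in H}b_j.$$
All estimates are for large $t$ and for positive vectors $b$ in a small neighborhood $N\subset N_0$ of $b^*$. Their constants remain valid when $N$ is shrunk.

*Step 1: removing the fluctuations of the coordinates in $S$.* Let $\Gamma=\mathsf E[Y_SY_S^T]$ and $\Gamma_j=\mathsf E[Y_jY_S]$. These are finite, and $\Gamma$ is positive definite by Lemma 3(ii). With $A=1+d^TY_S\ge1/2$ and $B=\sum_{k\notin S}b_kY_k$,
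$$\frac1{b^TY}=\frac1A-\frac B{A(A+B)}.$$
Hence, for every $j$,
$$\mathsf E_tg_j-1=-\mu_j-\Gamma_j^Td-\sum_{k\notin S}P_{jk}(b)b_k+O(|d|^2),\qquad P_{jk}(b)=\mathsf E\frac{Y_jY_k}{A(A+B)}.\tag{13}$$
As $b\to b^*$, $P_{jk}(b)$ tends to $\mathsf E[Y_jY_k]\in[0,\infty]$. This follows from dominated convergence if the limit is finite, and from Fatou's lemma otherwise. By (9) and (13),
$$\mathsf E_t\Delta Q\le-c_1\eta|d|^2+C\eta|d|(r+h)+C\eta^2.$$

For $j\notin S$, set $\chi_j=-\Gamma_j^T\Gamma^{-1}\ell+\Lambda Q$, where $\Lambda$ is a large constant. Then $|\Delta\chi_j|\le C\eta$, and $\chi_j\to0$ as $b\to b^*$. The drift of the first term of $\chi_j$ cancels the term $\Gamma_j^Td$ in (13). The drift of $\Lambda Q$ absorbs the terms $O(|d|^2)$. We obtain
$$D_j:=\eta(\mathsf E_tg_j-1)+\mathsf E_t\Delta\chi_j\le-\eta\Big(\mu_j+\sum_{k\notin S}M_{jk}(b)b_k\Big)+C\eta^2,\tag{14}$$
where
$$M_{jk}(b)=P_{jk}(b)-\Gamma_j^T\Gamma^{-1}(P_{ik}(b))_{i\in S}-C|d|\ \longrightarrow\ M_{jk}:=\mathsf E[Y_jY_k]-\Gamma_j^T\Gamma^{-1}\Gamma_k$$
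as $b\to b^*$. In particular $M_{jk}(b)\ge-C$, and $M_{jj}(b)\to\infty$ for $j\in H$.

*Step 2: the coordinates in $G$.* The matrix $M_G=(M_{jk})_{j,k\in G}$ is the Gram matrix of the variables $Y_j-\Gamma_j^T\Gamma^{-1}Y_S$. By Lemma 3(ii), $\frac12\mu_G^Tv+v^TM_Gv$ has a positive minimum over the probability vectors $v$ on $G$, if $G$ is nonempty. By scaling, for small $N$,
$$\sum_{j\in G}b_je^{2\chi_j}\Big(\mu_j+\sum_{k\in G}M_{jk}(b)b_k\Big)\ge\tfrac12\mu_G^Tb_G+b_G^TM_Gb_G-o(r^2)\ge c_1r^2.$$
Let $R=\sum_{j\in G}b_je^{2\chi_j}$, so that $r/2\le R\le2r$. For $j\in G$, $\mathsf E_tg_j^2$ is bounded, and therefore
$$\mathsf E_t\big[(1+\eta(g_j-1))^2e^{2\Delta\chi_j}\big]=1+2D_j+O(\eta^2).$$
It follows that
$$\mathsf E_t\Delta R\le-c_1\eta r^2+C\eta rh+C\eta^2r.$$

Define
$$y=\frac{1+R'/\eta'}{1+R/\eta}\le\frac\eta{\eta'}\Big(1+\frac{\Delta R}{\eta+R}\Big).$$
Since $\gamma\le1/2$, we have $\eta/\eta'=1+O(1/t)=1+O(\eta^2)$. Also $r^2/(\eta+R)\ge(r-\eta)/2$. Thus
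$$\mathsf E_ty-1\le-c_1\eta r+C\eta h+C\eta^2.\tag{15}$$
This also holds when $G$ is empty, since then $r=0$ and $y=1$.

*Step 3: a supermartingale for $H$.* For $j\in H$, (14) gives
$$D_j\le-\eta M_{jj}(b)b_j+C\eta(r+h)+C\eta^2.$$
Choose $K$ so large that $K$ times the negative term in (15) absorbs the term $C\eta r$ here. Put
$$\alpha=\frac1{K+3},\qquad U_j=(w_je^{\chi_j})^\alpha(1+R/\eta)^{\alpha K},\qquad U=\sum_{j\in H}U_j.$$
Let $x_j=1+\eta(g_j-1)$ and $v_j=\mathsf E_t(\sqrt{x_j}-1)^2$. The arithmetic-geometric mean inequality with weights $2\alpha,\alpha,K\alpha$ gives
$$U_j'/U_j\le\alpha\big(2\sqrt{x_j}+e^{\Delta\chi_j}+Ky\big).$$
Using $2(\sqrt x-1)=(x-1)-(\sqrt x-1)^2$, we find
$$\begin{aligned}\mathsf E_t[U_j'/U_j]-1&\le\alpha\big(D_j-v_j+K(\mathsf E_ty-1)+C\eta^2\big)\\&\le\alpha\big(-v_j-\eta M_{jj}(b)b_j+C\eta h+C\eta^2\big).\end{aligned}$$

As $(b,\eta)\to(b^*,0)$, $(\sqrt{x_j}-1)^2/\eta^2$ tends pointwise to $(Y_j-1)^2/4$. By Fatou's lemma $v_j/\eta^2\to\infty$, so $v_j/2$ absorbs $C\eta^2$. Considering the largest $b_j$ with $j\in H$ shows that $hU\le C\sum_{j\in H}b_jU_j$. Since $M_{jj}(b)\to\infty$, the terms containing $h$ are absorbed after summation over $j$. So for small $N$ and large $t$,
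$$\mathsf E_t\Delta U\le-\frac\alpha2\sum_{j\in H}v_jU_j\qquad\text{when }b\in N.$$
Since $U\ge0$, and $U(n)\le C\eta_n^{-\alpha K}$ when $b(n)\in N$, this gives
$$\mathsf E_n\sum_{n\le t<\sigma_n}\sum_{j\in H}v_j(t)U_j(t)\le C\eta_n^{-\alpha K}.\tag{16}$$

*Step 4: large increments.* If $J_j>\varepsilon$, then $w_j<\eta/\varepsilon$ by Lemma 1(ii). Hence $x_j>\varepsilon/w_j\ge4$ for large $t$, and $(\sqrt{x_j}-1)^2\ge\varepsilon/(4w_j)$. Markov's inequality gives
$$\mathsf P_t(J_j>\varepsilon)\le\frac{4w_jv_j}\varepsilon\,\mathbf 1\{w_j<\eta/\varepsilon\}\le C_\varepsilon\,\eta^{1-\alpha}v_jU_j.$$
By (16), the probability (10) is at most $C_\varepsilon\eta_n^{1-\alpha-\alpha K}=C_\varepsilon\eta_n^{2\alpha}$, which tends to zero. □

We can now prove the main theorem.

**Theorem 2** Assume B2 and (4), and let $w(0)$ have no zero coordinate. Then Algorithm P satisfies $b(t)\to b^*$ almost surely in each of the following cases.

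(a) $\sum_t\mathsf P(\rho>\varepsilon\eta_t^{-2})<\infty$ for every $\varepsilon>0$. For the rates (5), this holds under B1($p$) if $\gamma\ge1/(2p)$.

(b) The rates have the form (5) with $1/4\le\gamma<1$, and B1($p$) holds for some $p>0$.

(c) The rates have the form (5) with $\gamma=1$ and $c\le1$. No moment assumption is needed.

**Proof** By Lemmas 4 and 5, it suffices to show that almost surely $E_K$ occurs for some integer $K$, and that every $j\notin S$ is stable. In $N_0$ we have $J_j\le\eta\sqrt{2Y_j}$. So $j$ is stable whenever
$$\sum_t\mathsf P(Y_j>\varepsilon\eta_t^{-2})<\infty\qquad\text{for all }\varepsilon>0.\tag{17}$$
For the rates (5), comparison with an integral shows that (17) is equivalent to $\mathsf EY_j^{1/(2\gamma)}<\infty$. The same comparison for $\rho$ proves the second sentence of (a).

(a) The Borel–Cantelli lemma gives $\eta_t^2\rho(X(t))\to0$ a.s. By (8) and Lemma 1(iii), $s(t)$ is almost surely bounded. Since $Y_j\le\rho/\min_{i\in S}b_i^*$, condition (17) holds.

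(b) Theorem 1 gives $E_{4m}$. If $\mathsf EY_j^2<\infty$, then (17) holds because $1/(2\gamma)\le2$. If $\gamma\ge1/2$, it holds because $\mathsf EY_j\le1$. In the remaining case Lemma 6 applies.

(c) Here $\pi_t\ge c_1(t+1)^{-c}$, so $J_i(t)\le\eta_t/(w_i(0)\pi_t)$ is bounded. By Lemma 1(iii), $s(t)$ is bounded. Condition (17) follows from $\mathsf EY_j\le1$. □

**Remark 1** Under the assumptions of [5, Theorem 2], $\rho$ is bounded, B2 holds, and (4) holds after finitely many steps are discarded. Case (a), applied to the stocks whose weights are then nonzero, recovers that theorem. If the rates are below one and no initial coordinate vanishes, the limit is $b^*$. This is the conclusion sought in [5, Remark 1].

**Remark 2** We have not decided whether the moment assumption can be removed from case (b). It is used there only through Theorem 1.

## §4. Applications

Theorem 2(a) covers the experiment in [5], which resamples a finite record of positive price relatives, provided that the resampled market has a unique optimum. The rate $1000/(1000+t)$ used there equals one at $t=0$, but that step creates no zero coordinate. Theorem 2(a) also covers every lognormal market with a unique optimum, for all the rates (5).

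We now run the algorithm on two markets in which it fails. In the first, the noise keeps a small positive weight on a stock that $b^*$ does not hold. From time to time a large gain of that stock throws the iterate away from the optimum.

**Theorem 3** Let $p>0$, and let the rates have the form (5) with $\gamma<\min\{1/4,1/(2p)\}$. There is a market of three stocks with positive price relatives, satisfying B1($p$) and B2, with the following property. For every $w(0)$ without zero coordinates, $\{b(t)\}$ almost surely has no limit.

**Proof** Choose $q>\max\{p,2\}$ and $\theta>0$ with $\gamma(2q+2\theta)\le1$. Let $Z\ge1/2$ be an affine function of a Pareto variable such that
$$\mathsf EZ=1,\qquad \mathsf P(Z>z)\asymp z^{-q}\ \ (z\to\infty),\qquad a^2:=(1+\theta)v<1,$$
where $v=\operatorname{Var}Z>0$ and $a>0$. With an independent fair sign $\xi$, put
$$X=(1+a\xi,\ 1-a\xi,\ Z)^T.$$
Then B1($p$) holds. The Kuhn–Tucker conditions give $b^*=(\frac12,\frac12,0)^T$ and $Y=X$. The three price relatives are linearly independent, so $W$ is strictly concave and B2 holds.

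Consider
$$y=\log w_3-\tfrac12\log(w_1w_2)-\log\eta.$$
The increment of $\log\eta$ is $O(1/t)=o(\eta^2)$. In $N_0$ we have $-C\eta\le\Delta y\le C\eta Z$. As $b\to b^*$ and $t\to\infty$, $\Delta y/\eta$ tends pointwise to $Z-1$. Expanding the logarithms to second order and using dominated convergence gives
$$\mathsf E_t(\Delta y)^2=(v+o(1))\eta^2,\qquad \mathsf E_t\Delta y=-\eta\,\phi(b)+\tfrac12(\theta v+o(1))\eta^2.\tag{18}$$
Here we used $a^2-v=\theta v$, and $\phi(b)=-\mathsf E[(Z-1)/b^TX]$. Since $A=b_1X_1+b_2X_2$ is independent of $Z$,
$$\phi(b)=b_3\,\mathsf E\frac{(Z-1)^2}{(A+b_3)(A+b_3Z)}\in[0,Cb_3].$$

Choose a nonnegative $C^2$ function $f$ with $f(y)=-y$ for $y\le-1$ and $f(y)=1-e^{-2\theta y}$ for $y\ge1$. Its first two derivatives are bounded. If $y\le2$, then $b_3=O(\eta^2)$, so $\eta\phi(b)=O(\eta^3)$. We estimate the drift of $f(y)$ in three regions.

- If $|y|<2$, then $\mathsf E_t\Delta f\le C\eta^2$.
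- If $y\le-2$, then
$$\mathsf E_t\Delta f\le-\mathsf E_t\Delta y+C\,\mathsf E_t[(\Delta y)^2;\Delta y>1]=-\tfrac12(\theta v+o(1))\eta^2.$$
- If $y\ge2$, then $y'\ge1$ for large $t$. Dominated convergence and (18) give
$$\mathsf E_t\Delta f=e^{-2\theta y}\big(2\theta\,\mathsf E_t\Delta y-2\theta^2v\eta^2+o(\eta^2)\big)\le-(\theta^2v+o(1))\,\eta^2e^{-2\theta y}.$$

Also $e^{-y}\ge c_1\eta$ in $N_0$. So for $b$ in a small neighborhood $N$ of $b^*$ and large $t$,
$$\mathsf E_t\Delta f\le C\eta^2\mathbf 1\{|y|<2\}-c_1\eta^{2+2\theta}.$$
Since the rates decrease, $V=\eta^{2q-2}f(y)\ge0$ then satisfies
$$\mathsf E_t\Delta V\le C\eta^{2q}\mathbf 1\{|y|<2\}-c_1\eta^{2q+2\theta}.$$

We use the Robbins–Siegmund theorem [13]: if nonnegative adapted sequences satisfy $\mathsf E_tV_{t+1}\le V_t+\beta_t-\delta_t$, then $\sum\delta_t<\infty$ a.s. on $\{\sum\beta_t<\infty\}$. Apply it to $V$, started at a large time $n$ and stopped at $\sigma_n$. Since $\sum\eta_t^{2q+2\theta}=\infty$,
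$$\sum_t\eta_t^{2q}\mathbf 1\{|y(t)|<2\}=\infty\qquad\text{a.s. on }\{\sigma_n=\infty\}.$$
By the conditional Borel–Cantelli lemma, on this event there are almost surely infinitely many days with $|y(t)|<2$ and $Z(t)>\eta_t^{-2}$. On such a day $w_3\asymp\eta$ and $b_3g_3\ge c_1$. So $w_3'\ge\eta b_3g_3/w_3$ is bounded below by a positive constant.

Convergence to $b^*$ would require both $w_3(t)\to0$ and $\sigma_n=\infty$ for large $n$. It therefore has probability zero. On the other hand, $b^*$ is almost surely a limit point, by Theorem 1 and Lemma 4. □

The second market concerns rates asymptotic to $c/t$ with $c>1$. A weight can then fall far below the learning rate, and a single observation makes it very large. We arrange that the stocks do this in turn forever. A related overshoot of the exponentiated gradient method, on adversarial data, is described in [12].

**Theorem 4** Let $0<p<1/2$, and let the rates have the form (5) with $\gamma=1$ and $c>1$. There is an $m$ with the following property. For every $w(0)\in\mathbb R^m$ without zero coordinates and every $\varepsilon>0$, there is a market satisfying B1($p$) and B2, in which zero price relatives occur, such that
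$$\mathsf P(\|w(t)\|\to\infty)\ge1-\varepsilon.$$

**Proof** Choose $h\in(0,c-1)$ such that $\omega=2+5h<1/p$, and put $\theta=1-(1+h)/c\in(0,1)$. Next choose $\lambda>1$ and then an integer $M\ge2$ such that
$$0.9h-c(\lambda-1)>\frac{\lambda h}2,\qquad (c+h)\frac{2\omega}h\lambda^{-M}\le\frac h{10}.\tag{19}$$
Let $T_k=\exp(\lambda^k)$. Take $m=2M$ stocks, and pair each $i\le M$ with $\bar i=M+i$. Let $i(k)\in\{1,\dots,M\}$ be congruent to $k$ modulo $M$. For a large $k_0$, the vector $X$ takes the following values.

- For each $k\ge k_0$, it equals the *exceptional* vector $z_k$ with probability $1/T_k$. Coordinate $i(k)$ of $z_k$ is $1$, the other coordinates up to $M$ are $T_k^{-\omega}$, and the last $M$ coordinates are $0$.
- The remaining probability is shared equally by the *ordinary* vectors $\theta e_i+e_{\bar i}$, $i\le M$, where the $e_i$ are the unit vectors.

Since $p\omega<1$, B1($p$) holds. For large $k_0$ these vectors span $\mathbb R^m$, so B2 holds by strict concavity, and each ordinary vector has probability at least $1/(2M)$.

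Let $n_k$ be the first day on which $z_k$ appears. The probability that $n_k\notin[T_k/k^2,k^2T_k]$ is $O(k^{-2})$. Together with Lemma 2(ii), this gives an $a>0$, independent of $k_0$, such that for large $k_0$ the following holds with probability at least $1-\varepsilon$:
$$b_i(t)+b_{\bar i}(t)\ge a\quad(i\le M,\ t\ge0),\qquad T_k/k^2\le n_k\le k^2T_k\quad(k\ge k_0).\tag{20}$$
We work on this event. For large $k_0$, the times $n_k=T_k^{1+o(1)}$ increase with $k$. All constants below, and all bounds $o(1)$ as $k\to\infty$, are nonrandom and independent of $k_0$.

On ordinary days $g_i=\theta g_{\bar i}\le1/a$, and on exceptional days $g_{\bar i}=0$. Hence $w_{\bar i}\le C$ by Lemma 1. Let $R_i(t)\ge0$ be the sum of $\log(1+\eta g_i/(1-\eta))$ over the exceptional days before $t$. Take the identity of Lemma 1(iv) for $i$ and subtract $\theta$ times the identity for $\bar i$. An ordinary day contributes $O(\eta^2)$ to the difference, and $\pi_t\asymp t^{-c}$. Therefore, for $t\ge1$,
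$$w_i(t)\asymp w_{\bar i}(t)^\theta\,t^{-1-h}e^{R_i(t)}.\tag{21}$$
By (20), one of $b_i$ and $b_{\bar i}$ is at least $a/2$. This gives the first inequality below, and Lemma 1(ii)–(iv) then gives the other two:
$$c_1t^{-1-h}\le w_i(t)\le Ct^h,\qquad R_i(t)\le(c+h)\log t+C\qquad(i\le M).\tag{22}$$

We prove by induction on $k\ge k_0$ that
$$\sum_{j\le M}b_j(t)\ge t^h\qquad\text{for }n_{k_0}<t\le n_k.\tag{23}$$
For $k=k_0$ there is nothing to prove. Assume (23) for $k$, and put $i=i(k)$ and $t_1=\lceil T_{k-M}^{2\omega/h}\rceil$. By (19) and (22),
$$R_i(t_1)\le\frac h{10}\log T_k+C.$$
Consider an exceptional day $t\in[t_1,n_k)$. Its vector is $z_l$ for some $l<k$. There are three cases.

- If $t>n_{k_0}$ and $i(l)\ne i$, then $g_i\le1/\sum_{j\le M}b_j\le t^{-h}$.
- If $t>n_{k_0}$ and $i(l)=i$, then $l\le k-M$, so $g_i\le T_l^\omega t^{-h}\le t^{-h/2}$.
- If $t=n_{k_0}$, then $t\ge t_1$ forces $k-M<k_0<k$, so $i(k_0)\ne i$. By (22), $g_i\le T_{k_0}^{-\omega}/b_{i(k_0)}\le1$.

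Since $\sum\eta_tt^{-h/2}<\infty$, we get $R_i(n_k)\le\frac h{10}\log T_k+C$. Now (21) and (22) give
$$T_k^{-1-h-o(1)}\le w_i(n_k)\le T_k^{-1-0.9h+o(1)}.$$
By (22), the other stocks contribute at most $T_k^{2h-\omega+o(1)}=T_k^{-2-3h+o(1)}$ to $b(n_k)^Tz_k$. This is less than $b_i(n_k)$. So $b_ig_i\ge1/2$ on day $n_k$, and
$$w_i(n_k+1)\ge\frac{\eta_{n_k}}{2w_i(n_k)}\ge T_k^{0.9h-o(1)}.$$
For $n_k<t\le n_{k+1}$, Lemma 1(i) and (19) now give
$$w_i(t)\ge T_k^{0.9h-c(\lambda-1)-o(1)}\ge n_{k+1}^{h/2},$$
provided that $k_0$ is large. This proves (23) for $k+1$. Hence $\|w(t)\|^2\ge t^h$ for all large $t$. □

The last three theorems together classify the power rates.

**Corollary** Fix $p>0$ and rates of the form (5). The following are equivalent.

(i) For every $m$, every i.i.d. market satisfying B1($p$) and B2, and every initial vector without zero coordinates, $b(t)\to b^*$ almost surely.

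(ii) At least one of the three conditions in (2) holds.

**Proof** Theorem 2 shows that (ii) implies (i). If (ii) fails, then either $\gamma<\min\{1/4,1/(2p)\}$, or $\gamma=1$, $c>1$ and $p<1/2$. Theorem 3 contradicts (i) in the first case, and Theorem 4 does so in the second. □
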